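# The Matrix-Vector Complexity of Approximate Farkas Stopping Rules for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd and Ye proposed that an iterative method for linear programming should stop either with a near-optimal primal-dual pair having residuals at most $\epsilon$, or with a certificate that all feasible solutions of the primal, or all those of the dual, have norm greater than $\rho$. We determine how many products with the constraint matrix and its transpose this takes in the worst case. For Euclidean norms, data of norm at most one, $n$ variables, $\epsilon\le 1/50$ and $\rho\ge4$, the answer is $\Theta(\min\{n,\rho/\epsilon^2\})$. If the *absolute value* of the duality gap must be at most $\epsilon$, the answer is $\Theta(\min\{n,\rho/\epsilon^2+\rho^2/\epsilon\})$. By contrast, $O(\rho/\epsilon)$ products suffice if the certificate need only show that all optimal solutions are large. The lower bounds hold for adaptive randomized algorithms, even when the matrix has orthonormal rows. The same construction shows that the threshold of order $\epsilon^2/\rho$ in Todd and Ye's analysis of the homogeneous self-dual algorithm is sharp. When data and residuals are measured by their largest entries and the gap test is one-sided, the complexity is $\min\{n,(\rho/\epsilon^2)^{2/3}\}$ up to logarithmic factors.

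**Key words:** linear programming, Farkas lemma, stopping rules, matrix-vector complexity, lower bounds

**Running Header:** Complexity of Farkas Stopping Rules

## 1 Introduction

This paper studies how much work an iterative method must do before it can say something definite about an arbitrary linear programming problem. We consider methods that use the constraint matrix only by multiplying vectors by it and by its transpose. The data are real, and we assume no bound on a condition number or on the size of an optimal solution.

Todd and Ye [21] distinguished two kinds of conclusion. Both allow the method to return a nearly feasible and nearly optimal pair. Failing that, the first asks for a proof that all *optimal* solutions are large. The second asks for an approximate Farkas certificate, which proves that all *feasible* solutions of the primal, or all those of the dual, are large. With tolerance $\epsilon$ and radius $\rho$, they showed that the homogeneous self-dual algorithm of [23] reaches the second conclusion once its path parameter is of order $\epsilon^2/\rho$. For infeasible-interior-point methods, their bounds for the second conclusion exceed those for the first by at least a factor of order $1/\epsilon$. They also suggested applying their tools to other iterative methods. The interior-point theory has since been extended to convex problems [9, 16], and tests of the second kind are now standard in first-order solvers [1, 17].

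We show that, for matrix-vector methods in Euclidean norms, the second conclusion is inherently more expensive than the first. The first costs $O(\rho/\epsilon)$ products, while in high dimension the second costs $\Theta(\rho/\epsilon^2)$. Solvers often test the absolute value of the duality gap, whereas [21] bounds it from one side. This change adds a term of exact order $\rho^2/\epsilon$.

The closest earlier lower bounds are expressed in terms of a solution or a condition measure. Nemirovsky [15] and Ouyang and Xu [18] obtain bounds of order $R/\epsilon$ for linear equations and linearly constrained problems with solutions of norm $R$. Applegate et al. [2] give bounds in terms of a sharpness constant. Randomized algorithms for linear systems are treated by Braverman et al. [3] and by Dereziński, Epperly, and Meyer [6], and matrix games by Kornowski and Shamir [12] and by Wu and Fang [22]. For infeasible problems, [1, 14, 20] give rates of convergence to a limiting certificate, with matching lower bounds in [20]; these involve constants that depend on the instance.

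Those results do not give ours directly. Once approximate certificates are accepted, any system $Ax=b$, $x\ge0$ can be dealt with in $O(\rho/\epsilon)$ products, however large its solutions are. Our bound of order $\rho/\epsilon^2$ comes from problems that have known primal and dual feasible solutions of norm less than $\rho$. To our knowledge, the complexity of the second conclusion in terms of the tolerances alone has not been determined before.

Section 2 states the model and the stopping rules. Section 3 derives upper bounds from a known algorithm. Section 4 contains the main results, which are the matching lower bounds. Section 5 treats two other choices of norms, and Section 6 concludes.

## 2 Stopping Rules

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$. Write $d:=(A,b,c)$ and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$. Until Section 5, vector norms are Euclidean and matrix norms are spectral. We write $v_+$ for the positive part of $v$, $e$ for the vector of ones, and $e_1$ for the first unit vector.

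The parameters are tolerances $\epsilon_p,\epsilon_d\in(0,1]$ and $\epsilon_o\ge0$, and radii $\rho_p,\rho_d,\rho^*\ge1$. A *triple* is a point $(x,y,s)$ with $x\ge0$ and $s\ge0$. Its residuals are
$$r_p:=\|Ax-b\|,\qquad r_d:=\|A^Ty+s-c\|,$$
and it is *nearly feasible* if $r_p\le\epsilon_p$ and $r_d\le\epsilon_d$.

- *Stopping Rule* $1$. Stop if the triple is nearly feasible and $c^Tx-b^Ty\le\epsilon_o$.
- *Stopping Rule* $1'$. Stop if the triple is nearly feasible and $x^Ts\le\epsilon_o$.
- *Stopping Rule* $1''$. Stop if the triple is nearly feasible and $|c^Tx-b^Ty|\le\epsilon_o$.

The first two are rules $1a$ and $1a'$ of [21], written for the rescaled iterates. The remaining rules produce certificates.

- *Stopping Rule* $2$. Stop if $b^Ty-c^Tx>\rho^*(r_p+r_d)$.
- *Stopping Rule* $3_p$. Stop if $b^Ty>\rho_p\|(A^Ty)_+\|$.
- *Stopping Rule* $3_d$. Stop if $-c^Tx>\rho_d\|Ax\|$.

The last two ask for the approximate solutions of the alternative systems in [21, Lemma 2.1]. Apart from the strictness of the inequalities, they are implied by rules $3a_p$ and $3a_d$ there. We recall what such rules prove.

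**Proposition 2.1** *If rule $3_p$ holds, every feasible solution of (P) has norm greater than $\rho_p$. If rule $3_d$ holds, every feasible solution of (D) has $\|y\|>\rho_d$. If rule $2$ holds, no optimal pair has $\|x^*\|\le\rho^*$ and $\|y^*\|\le\rho^*$.*

**Proof.** For feasible $x^*$ and $y^*$ we have $b^Ty=(x^*)^TA^Ty\le\|x^*\|\,\|(A^Ty)_+\|$ and $c^Tx\ge (y^*)^TAx\ge-\|y^*\|\,\|Ax\|$. This gives the first two claims. Similarly, $b^Ty\le c^Tx^*+\|x^*\|r_d$ and $c^Tx\ge b^Ty^*-\|y^*\|r_p$, which gives the third when $c^Tx^*=b^Ty^*$. $\Box$

If $\|d\|\le1$, then $\|(A^Ty)_+\|\le 1+r_d$ and $\|Ax\|\le1+r_p$. Hence a triple that satisfies neither $3_p$ nor $3_d$ has
$$b^Ty-c^Tx\le\rho_p(1+r_d)+\rho_d(1+r_p).\tag{2.1}$$

A *matrix-vector algorithm* is given $b$, $c$ and the parameters. It learns about $A$ only through *products* $Ax$ or $A^Ty$, for vectors of its choice. It may be adaptive and randomized, and all other (measurable) computation is free. It returns a triple and names a rule. It *meets* a set of rules on a class of problems with $T$ products if, on every problem in the class, it uses at most $T$ products and, with probability at least $2/3$, names a rule of the set that its triple satisfies.

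Our bounds are stated in terms of
$$\sigma:=\rho_p+\rho_d,\qquad \Lambda:=\frac{\rho_p+\rho_d}{\epsilon_p\epsilon_d},\qquad \Gamma:=\frac{\rho_p\rho_d}{\epsilon_o}.$$
Note that $n$ products reveal $A$, after which exact optimal solutions or an exact certificate can be returned.

## 3 Halpern Primal-dual Algorithms

In this section $\|d\|\le1$. We use the method of Chambolle and Pock [4] with reflection and Halpern's anchoring [7], as in Lu and Yang [14]. We do not restart, and the anchor is the origin.

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be closed convex sets, with projections $\Pi_X$ and $\Pi_Y$, and let $\omega>0$. Write $u=(x,y)$. Starting from $\bar u^0=0$, compute for $k\ge1$
$$\begin{aligned}
x^k&:=\Pi_X\big(\bar x^{k-1}-\omega(c-A^T\bar y^{k-1})\big),\\
y^k&:=\Pi_Y\big(\bar y^{k-1}+\omega^{-1}(b-A(2x^k-\bar x^{k-1}))\big),\\
\bar u^k&:=\tfrac{k}{k+1}\,(2u^k-\bar u^{k-1}).
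\end{aligned}\tag{3.1}$$
Each iteration takes two products. Let $\Phi(u):=(c-A^Ty,\ Ax-b)$, and let $\mathcal N(u)$ be the normal cone of $X\times Y$ at $u$.

The next lemma is the standard potential inequality for Halpern's iteration [11, 13, 19], applied in the metric of He and Yuan [8]. We include the proof to make clear that no saddle point need exist.

**Lemma 3.1** *For each $k\ge1$ there is $g^k=(g_x^k,g_y^k)\in\Phi(u^k)+\mathcal N(u^k)$ with*
$$\frac k2\left(\omega\|g_x^k\|^2+\omega^{-1}\|g_y^k\|^2\right)\le-(g^k)^Tu^k.$$

**Proof.** Let
$$M:=\begin{pmatrix}\omega^{-1}I&A^T\\A&\omega I\end{pmatrix},\qquad \delta^k:=\bar u^{k-1}-u^k,\qquad g^k:=M\delta^k.$$
The optimality conditions of the two projections say that $g^k\in\Phi(u^k)+\mathcal N(u^k)$. Put $V_k:=k(g^k)^T(u^k+k\delta^k)$, so that $V_1=0$.

The last line of (3.1) reads $(k+1)(u^{k+1}+\delta^{k+1})=k(u^k-\delta^k)$. With $p:=(k+1)\delta^{k+1}+k\delta^k$, this gives
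$$k(u^{k+1}-u^k)=-u^{k+1}-p,\qquad (k+1)(u^{k+1}-u^k)=-u^k-p.$$
Since $\Phi+\mathcal N$ is monotone and $M$ is symmetric,
$$\begin{aligned}0&\le k(k+1)(g^{k+1}-g^k)^T(u^{k+1}-u^k)\\&=k(g^k)^T(u^k+p)-(k+1)(g^{k+1})^T(u^{k+1}+p)=V_k-V_{k+1}.\end{aligned}$$
Thus $V_k\le0$, that is, $k(\delta^k)^TM\delta^k\le-(g^k)^Tu^k$. Finally, let $E$ be the block diagonal part of $M$. Then $0\preceq M\preceq2E$, so $ME^{-1}M\preceq2M$ and $(g^k)^TE^{-1}g^k\le2(\delta^k)^TM\delta^k$. $\Box$

Now take $X=\mathbb R^n_+$, $Y=\mathbb R^m$ and $\omega=\epsilon_p/\epsilon_d$. Then $g_y^k=Ax^k-b$ and $g_x^k=c-A^Ty^k-s^k$, where $s^k\ge0$ and $(x^k)^Ts^k=0$. For the triple $(x^k,y^k,s^k)$, the lemma becomes
$$\frac{k\,\epsilon_p\epsilon_d}2\left[\Big(\frac{r_p}{\epsilon_p}\Big)^2+\Big(\frac{r_d}{\epsilon_d}\Big)^2\right]\le b^Ty^k-c^Tx^k.\tag{3.2}$$
In particular, if this triple is nearly feasible, it satisfies both rule $1$ and rule $1'$ with $\epsilon_o=0$.

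**Theorem 3.1** *Let $\|d\|\le1$. If $k\ge4\Lambda$, this triple satisfies rules $1$ and $1'$, or else one of rules $3_p$ and $3_d$. If $k\ge2\rho^*(1/\epsilon_p+1/\epsilon_d)$, it satisfies rules $1$ and $1'$, or else rule $2$.*

**Proof.** Suppose $r:=\max\{r_p/\epsilon_p,r_d/\epsilon_d\}>1$. The left side of (3.2) is at least $k\epsilon_p\epsilon_dr^2/2$. If rules $3_p$ and $3_d$ fail, then by (2.1) the right side is at most $\sigma(1+r)<2\sigma r^2$, so $k<4\Lambda$. If rule $2$ fails, the right side is less than $\rho^*(\epsilon_p+\epsilon_d)r^2$, which gives the second bound. $\Box$

The duality gap of this triple may be far below zero, so rule $1''$ needs more work.

**Theorem 3.2** *Let $\|d\|\le1$ and $\epsilon_o>0$. Three runs of (3.1), each with $k\ge\max\{4\Lambda,8\Gamma\}$ iterations, yield a triple satisfying one of rules $1''$, $3_p$ and $3_d$.*

**Proof.** Consider (3.1) with $\omega=1$, $X=\{x\ge0:\|x\|\le\rho\}$ and $Y=\{y:\|y\|\le\rho\}$. Lemma 3.1 gives $(g^k)^Tu^k\le0$ and $\|g^k\|\le2\sqrt2\rho/k$. So for all $u\in X\times Y$,
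$$\Phi(u^k)^T(u^k-u)\le(g^k)^T(u^k-u)\le4\rho^2/k.$$
Maximizing over $u$, we get
$$c^Tx^k-b^Ty^k+\rho\|Ax^k-b\|+\rho\|(A^Ty^k-c)_+\|\le4\rho^2/k.$$

Apply this once with $\rho=\rho_p$ and $c$ replaced by $0$, and once with $\rho=\rho_d$ and $b$ replaced by $0$. Unless rule $3_p$ or $3_d$ holds, we obtain $\hat x\ge0$ and $\hat y$ with
$$\|\hat x\|\le\rho_p,\quad\|A\hat x-b\|\le4\rho_p/k,\quad\|\hat y\|\le\rho_d,\quad\|(A^T\hat y-c)_+\|\le4\rho_d/k.$$
With $\hat s:=(c-A^T\hat y)_+$ they form a nearly feasible triple, and
$$c^T\hat x-b^T\hat y=\hat x^T(c-A^T\hat y)+\hat y^T(A\hat x-b)\ge-8\rho_p\rho_d/k\ge-\epsilon_o.$$
The run in Theorem 3.1 gives either a certificate or a nearly feasible triple with gap at most $0$. In the latter case, some point of the segment joining the two triples satisfies rule $1''$. $\Box$

## 4 General Matrix-Vector Algorithms

We now show that $\Lambda$ and $\Gamma$ cannot be improved. To cover the relative gap tests used in practice [17], we relax rules $1$ and $1''$ in all our lower bounds, replacing $\epsilon_o$ in them by
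$$\epsilon_o+\tfrac1{10}\left(|c^Tx|+|b^Ty|\right).$$
This only strengthens the results. We do not try to optimize constants.

The plan is to construct a linear system whose solvability is hard to decide, and then to attach it to linear programs in which every acceptable output decides it.

Call a square matrix $B$ *$L$-open* if $Bz=e_1$ for some $z$ with $\|z\|\le L$. Call it *closed* if $B^Tw=0$ for some $w$ with $w_1=1$ and $\|w\|\le2$. Taking inner products with these vectors gives
$$\begin{aligned}B\text{ is }L\text{-open}&\ \Longrightarrow\ |w_1|\le L\|B^Tw\|\ \text{ for all }w,\\ B\text{ is closed}&\ \Longrightarrow\ |t|\le2\|Bz-te_1\|\ \text{ for all }z,t.\end{aligned}\tag{4.1}$$

Let $N\ge3$ be odd and $K:=4\sqrt N$. For an orthogonal matrix $U$ of order $N$, define
$$B(U):=\frac13\begin{pmatrix}1/K&0\\-2e_1&I-U\end{pmatrix}.$$
Then $\|B(U)\|^2\le(K^{-2}+8)/9\le1$. The same bound holds for $B(0)$.

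**Lemma 4.1** *Let $U$ be Haar distributed on the orthogonal group. With probability at least $4/5$, either $\det U=1$ and $B(U)$ is closed, or $\det U=-1$ and $B(U)$ is $50N$-open.*

**Proof.** Let $V:=U$ if $\det U=1$, and $V:=(I-2e_1e_1^T)U$ otherwise. Then $V$ is Haar distributed on $SO(N)$, and it has the eigenvalue $1$ because $N$ is odd. Choose $v$ uniformly among the unit vectors fixed by $V$. The law of $V$ is invariant under orthogonal conjugation, so $v$ is uniform on the sphere. The density of $v_1$ is therefore at most $\sqrt{N/(2\pi)}$, and $|v_1|<1/K$ has probability at most $1/(2\sqrt{2\pi})<1/5$.

Suppose $|v_1|\ge1/K$. If $\det U=1$, then $U^Tv=v$. So $w:=(1,\ v/(2Kv_1))$ satisfies $B(U)^Tw=0$ and $\|w\|\le2$.

If $\det U=-1$, then $(I-U)v=2v_1e_1$. So $z:=3K(1,\ v/v_1)$ satisfies $B(U)z=e_1$ and $\|z\|\le3K\sqrt{1+K^2}\le50N$. $\Box$

The next lemma rests on the familiar fact that the unexplored part of a Haar matrix is again Haar distributed; see [6, Theorem 3.1] for one-sided products. For the hardness of determinants in a related model, see [5].

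**Lemma 4.2** *Let $U$ be Haar distributed on the orthogonal group of any order $N\ge1$. An algorithm that makes $T<N$ products with $U$ or $U^T$ guesses $\det U$ correctly with probability at most $1/2$.*

**Proof.** We may fix the random choices of the algorithm. We use induction on $T$, the case $T=0$ being clear. Transposing $U$, or multiplying it by a fixed rotation, preserves its law and its determinant. So we may assume that the first product is $q:=Ue_1$.

Choose measurably a rotation $Q(q)$ with first column $q$, and write $U=Q(q)\,\mathrm{diag}(1,U')$. Multiplying $U$ on the right by $\mathrm{diag}(1,W)$, with $W$ orthogonal, preserves its law, fixes $q$, and replaces $U'$ by $U'W$. Hence $U'$ is Haar distributed of order $N-1$ and independent of $q$. Given $q$, each later product can be computed from one product with $U'$ or its transpose. Since $\det U=\det U'$, the induction hypothesis applies. $\Box$

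Since $\frac23\cdot\frac45>\frac12$, the two lemmas give the following.

**Corollary 4.1** *Suppose an algorithm, whenever $B(U)$ is closed or $50N$-open, says which with probability at least $2/3$. Then it needs at least $N$ products with $U$ or $U^T$ in the worst case.* $\Box$

Our first linear program has variables $x=(t_1,t_2,z',z'')\ge0$:
$$\begin{array}{rl}\min&t_2-t_1\\ &t_1/\rho_d+t_2/\rho_p=1,\\ &B(z'-z'')-(8\epsilon_pt_1/\rho_d)\,e_1=0.\end{array}\tag{4.2}$$
Write $y=(\eta,w)$ for the dual variables. Whatever $B$ is, a primal feasible solution is given by $t_2=\rho_p$, and a dual feasible solution by $\eta=-\rho_d$, with all other entries of $x$ and $y$ zero. The optimal value is $\rho_p$ if $B$ is closed and $-\rho_d$ if $B$ is open. The next lemma shows that the tolerances are too small to hide this difference.

**Lemma 4.3** *Let $\epsilon_p,\epsilon_d\le1/8$, $\epsilon_o<\sigma/8$ and $L\le\Lambda/64$. Suppose a triple satisfies rule $1$ or $1'$ for (4.2). If $B$ is closed, then $t_1\le\rho_d/4$. If $B$ is $L$-open, then $t_1>\rho_d/4$.*

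**Proof.** If $B$ is closed, (4.1) gives $8\epsilon_pt_1/\rho_d\le2\epsilon_p$, as required.

Now let $B$ be $L$-open, and suppose that $t_1\le\rho_d/4$. The first primal equation holds to within $1/8$, so $t_2\ge\rho_p/2$.

The dual constraints for $z'$ and $z''$ are $B^Tw\le0$ and $-B^Tw\le0$. Near feasibility thus gives $\|B^Tw\|\le\epsilon_d$, and $|w_1|\le L\epsilon_d$ by (4.1). The dual constraint for $t_1$ gives $(\eta-8\epsilon_pw_1)/\rho_d\le-1+\epsilon_d$. Hence
$$\eta\le-\tfrac78\rho_d+8\epsilon_p\epsilon_dL\le-\tfrac78\rho_d+\tfrac18\sigma.$$

The dual constraint for $t_2$ now gives $\rho_ps_2\ge\frac78\rho_p-\eta\ge\frac34\sigma$. So $x^Ts\ge t_2s_2\ge\frac38\sigma$, and rule $1'$ fails.

Also, $c^Tx\ge\xi:=\rho_p/2-\rho_d/4$ and $b^Ty=\eta\le\zeta:=\sigma/4-\rho_d$. We have $\xi-\zeta\ge\sigma/4$ and $|\xi|+|\zeta|\le5\sigma/4$. The functions $t\mapsto t\pm|t|/10$ are increasing, so
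$$c^Tx-b^Ty-\tfrac1{10}(|c^Tx|+|b^Ty|)\ \ge\ \xi-\zeta-\tfrac1{10}(|\xi|+|\zeta|)\ \ge\ \sigma/8.$$
Thus rule $1$ fails too, a contradiction. $\Box$

Next we normalize the data and make the rows orthonormal. The price is to replace the parameters $(\epsilon_p,\epsilon_d,\epsilon_o,\rho_p,\rho_d)$ by
$$(6\epsilon_p,\ 6\epsilon_d,\ 6\epsilon_o,\ \rho_p/2,\ \rho_d/2).\tag{4.3}$$

**Lemma 4.4** *Let $d_0=(A_0,b_0,c_0)$ depend on $U$, with $A_0=F+H\in\mathbb R^{m_0\times n_0}$. Suppose that $F$, $HH^T$, $b_0$ and $c_0$ do not depend on $U$, that $F$, $H$, $b_0$ and $c_0$ have norm at most $2$, and that a product with $H$ or $H^T$ takes one product with $U$ or $U^T$. Then there is a problem $d=(A,b,c)$ with $3n_0+2m_0$ variables, $AA^T=I$ and $\|d\|\le1$, such that:*

*(i) $b$ and $c$ do not depend on $U$, and a product with $A$ or $A^T$ takes one product with $U$ or $U^T$;*

*(ii) a triple satisfying one of rules $1,1',1'',3_p,3_d$ for $d$ yields, without any products, a triple satisfying the same rule for $d_0$ with the parameters (4.3);*

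*(iii) feasible solutions $x_0$ and $y_0$ for $d_0$ extend to feasible solutions for $d$ whose norms are at most $\sqrt2$ times as large.*

**Proof.** Let $C:=\frac14\big[\,F-H,\ \ (16I-2FF^T-2HH^T)^{1/2}\big]$. Then $A_0A_0^T/16+CC^T=I$, and in particular $\|C\|\le1$. Define
$$A:=\begin{pmatrix}A_0/4&C/\sqrt2&-C/\sqrt2\\0&I/\sqrt2&I/\sqrt2\end{pmatrix},\qquad b:=(b_0/4,\,0),\qquad c:=(c_0/4,\,0,\,0).$$
Then $AA^T=I$. A product with $A$ or $A^T$ involves $U$ only through a single product with $H$ or $H^T$, which gives (i).

For (ii), write $x=(x_0,x',x'')$ and $y=(y_0,y')$, and let $s_0$ be four times the first block of $s$. Since $x',x''\ge0$, we have $\|C(x'-x'')\|\le\|x'+x''\|$. Therefore
$$\|A_0x_0-tb_0\|\le4\sqrt2\,\|Ax-tb\|\qquad\text{for }t\in\{0,1\}.$$
From the first block of the dual constraints,
$$\|A_0^Ty_0+s_0-c_0\|\le4\|A^Ty+s-c\|,\qquad\|(A_0^Ty_0)_+\|\le4\|(A^Ty)_+\|.$$
Finally, $c_0^Tx_0=4c^Tx$, $b_0^Ty_0=4b^Ty$ and $x_0^Ts_0\le4x^Ts$. These relations give (ii).

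For (iii), take $x=(x_0,0,0)$ and $y=(y_0,-|C^Ty_0|)$, with the absolute value taken entrywise. $\Box$

**Theorem 4.1** *There is an absolute constant $\gamma>0$ with the following property. Let $\epsilon_p,\epsilon_d\le1/50$, $\rho_p,\rho_d\ge4$ and $\epsilon_o\le\sigma/100$. Consider the problems with at most $n$ variables, $\|d\|\le1$ and $AA^T=I$ that have feasible solutions with $\|x\|<\rho_p$ and $\|y\|<\rho_d$. Any matrix-vector algorithm that meets rules $\{1,1',3_p,3_d\}$ on this class needs at least $\lfloor\gamma\min\{n,\Lambda\}\rfloor$ products.*

**Proof.** Passing to the parameters (4.3) divides $\Lambda$ by $72$. Let $N$ be the largest odd integer with $8N+16\le n$ and $50N\le\Lambda/(72\cdot64)$. If $N<3$, the claim is trivial for small enough $\gamma$. Otherwise we show that $N$ products are needed.

Let $d_0$ be problem (4.2), built with $B=B(U)$ and the parameters (4.3). These parameters satisfy the hypotheses of Lemma 4.3 with $L=50N$.

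Let $F$ be the matrix obtained from $A_0$ by replacing $U$ with $0$, and let $H:=A_0-F$. The nonzero part of $H$ is $\frac13[-U,\ U]$, so $HH^T$ is constant and $\|H\|\le1$. The first two columns of $F$ have three nonzero entries in all, each of magnitude at most $1/2$, so $\|F\|^2\le3/4+2$. Lemma 4.4 therefore applies, with $m_0=N+2$ and $n_0=2N+4$.

The resulting problem $d$ has $8N+16$ variables, and by (iii) it lies in the stated class. By Proposition 2.1, rules $3_p$ and $3_d$ cannot hold for $d$. So with probability at least $2/3$ the algorithm returns a triple satisfying rule $1$ or $1'$. By (ii) and Lemma 4.3, the first entry of this triple tells a closed $B(U)$ from a $50N$-open one. Now (i) and Corollary 4.1 complete the proof. $\Box$

With Theorem 3.1, this shows that the complexity is $\Theta(\min\{n,\Lambda\})$, for either test of optimality. The lower bound does not depend on the form of the certificates, since on these problems the conclusions of rules $3_p$ and $3_d$ are false. It also survives if the algorithm is handed the feasible solutions constructed above, because they do not depend on $U$ (note that $H^Ty_0=0$).

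Since $AA^T=I$, projecting onto $\{x:Ax=b\}$, or solving a system with $tI+A^TA$ or $tI+AA^T$ for $t>0$, takes at most two products. So the bound also applies to splitting methods that factor one of these matrices at the outset and then use the factors only to solve such systems.

For rule $1''$ we use a second linear program, with variables $(t,z',z'')\ge0$:
$$\begin{array}{rl}\min&-t\\ &B(z'-z'')-(2t/\rho_d)\,e_1=(4\epsilon_o/\rho_d)\,e_1.\end{array}\tag{4.4}$$
Here the primal is infeasible if $B$ is closed, and the dual is infeasible if $B$ is open. The two-sided test forces the algorithm to decide which.

**Lemma 4.5** *Let $\epsilon_d\le1/8$, $\epsilon_o>0$ and $L\le\Gamma/4$. No triple satisfies rule $1''$ for (4.4). If $B$ is $L$-open, no triple satisfies rule $3_p$. If $B$ is closed, no triple satisfies rule $3_d$.*

**Proof.** For a nearly feasible triple, the dual constraint for $t$ gives $2y_1/\rho_d\ge7/8$, so $b^Ty\ge\frac74\epsilon_o$. Also $c^Tx\le0$. Thus $|c^Tx-b^Ty|=|c^Tx|+|b^Ty|\ge\frac74\epsilon_o$, and rule $1''$ fails even in its relaxed form.

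If $B$ is $L$-open, then (4.1) gives, for every $y$,
$$b^Ty\le(4\epsilon_oL/\rho_d)\|B^Ty\|\le\rho_p\|(A^Ty)_+\|.$$
If $B$ is closed, then (4.1) gives $2t/\rho_d\le2\|Ax\|$, that is, $-c^Tx\le\rho_d\|Ax\|$. $\Box$

**Theorem 4.2** *There is an absolute constant $\gamma'>0$ with the following property. Let $\epsilon_p,\epsilon_d,\epsilon_o\in(0,1/50]$ and $\rho_p,\rho_d\ge4$. Any matrix-vector algorithm that meets rules $\{1'',3_p,3_d\}$ on the problems with at most $n$ variables, $\|d\|\le1$ and $AA^T=I$ needs at least $\lfloor\gamma'\min\{n,\Lambda+\Gamma\}\rfloor$ products.*

**Proof.** Rule $1''$ implies rule $1$. So by Theorem 4.1 it suffices to prove a bound of order $\min\{n,\Gamma\}$.

Passing to (4.3) divides $\Gamma$ by $24$. Let $N$ be the largest odd integer with $8N+16\le n$ and $50N\le\Gamma/96$; again we may assume $N\ge3$. Build (4.4) with $B=B(U)$ and the parameters (4.3), and split its matrix as $F+H$ as before. Then $\|F\|^2\le3$ and $\|b_0\|,\|c_0\|\le1$, so Lemma 4.4 gives a problem with $8N+11$ variables.

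By Lemma 4.5, a successful run on this problem names $3_p$ if $B(U)$ is closed, and $3_d$ if it is $50N$-open. Corollary 4.1 now shows that $N$ products are needed. $\Box$

This matches Theorem 3.2. For example, let all tolerances be $\epsilon$ and both radii be $1/\epsilon^2$. In high dimension, the one-sided test then costs $\Theta(\epsilon^{-4})$ products and the two-sided test costs $\Theta(\epsilon^{-5})$.

We end this section with the homogeneous self-dual problem (HLP) of [21, Section 3], started from $x^0=s^0=e$ and $y^0=0$. Its strictly feasible points $(y,x,\tau,\theta,s,\kappa)$ have $x,s,\tau,\kappa>0$ and satisfy
$$Ax-b\tau=-\theta(b-Ae),\qquad e^Tx+e^Ts+\tau+\kappa=(n+1)(1+\theta).\tag{4.5}$$
Lemma 3.1 of [21] states that, if $\tau\kappa\ge(1-\beta)\theta$, then one of rules $1a$, $3a_p$ and $3a_d$ holds once $\theta\le(1-\beta)\bar\epsilon^2/(4\bar\rho)$. Here $\bar\epsilon$ and $\bar\rho$ are the tolerance and the radius, scaled by norms of the data. This threshold has the right order.

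**Proposition 4.1** *Let $0<\epsilon\le1/8$ and $\rho\ge4$. In the rules of [21], set all tolerances to $\epsilon$ and both radii to $2\rho$. There is a problem with $m=2$, $n=4$ and $\|d\|\le2$, for which $\bar\epsilon=\epsilon/\sqrt6$ and $\bar\rho=2\sqrt6\rho$, such that no strictly feasible point of (HLP) with $640\epsilon^2/\rho<\theta\le1$ satisfies any of rules $1a$, $1a'$, $3a_p$ and $3a_d$.*

**Proof.** Take (4.2) with $\epsilon_p=\epsilon$, $\rho_p=\rho_d=\rho$ and the $1\times1$ matrix $B=(1/L)$, where $L=\rho/(32\epsilon^2)$. Then $1/2\le\|b-Ae\|\le1$, $\|c-e\|=\sqrt6$ and $c^Te=0$. Substituting in (3.12) and (3.13) of [21] gives the stated $\bar\epsilon$ and $\bar\rho$. Both problems have feasible solutions of norm $\rho$, so rules $3a_p$ and $3a_d$ never hold [21, Proposition 3.3].

Suppose rule $1a$ or $1a'$ holds with $\theta\le1$, and write $x/\tau=(t_1,t_2,z',z'')$. Lemma 4.3 gives $t_1>\rho/4$. The second equation of (4.2) holds to within $\epsilon$, so $z'\ge L\epsilon=\rho/(32\epsilon)$. The second relation in (4.5) gives $\tau z'\le10$, and hence $\tau\le320\epsilon/\rho$. The first gives $\theta\le2\epsilon\tau\le640\epsilon^2/\rho$. $\Box$

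## 5 Other Norms

As in [21], we may choose norms for $x$ and $y$, use the dual norms on $b$, $c$, $Ax$, $(A^Ty)_+$ and the residuals, and give $A$ the induced norm. We consider two choices, both with $\|y\|=\|y\|_1$.

In the *entrywise case*, $\|x\|=\|x\|_1$, so the data and the residuals are measured by their largest entries. In the *standard case* of [21], $\|x\|=\|x\|_\infty$, so $\|A\|$ is the largest absolute row sum. Proposition 2.1 and (2.1) remain valid in both.

**Theorem 5.1** *In either case, let the parameters be as in Theorem 4.1. Any matrix-vector algorithm that meets rules $\{1,1',3_p,3_d\}$ on the problems with at most $n$ variables and $\|d\|\le1$ needs at least $\lfloor\gamma''\min\{n,\ \Lambda^{2/3}/(\ln\Lambda)^{1/3}\}\rfloor$ products, where $\gamma''>0$ is an absolute constant.*

**Proof.** In the definitions of open and closed, measure $z$ like $x$ and $w$ like $y$. Then (4.1) holds with the dual norms. The proof of Lemma 4.3 is unchanged: besides (4.1), it uses only that a residual bounds each of its entries, and that the dual residual bounds the dual norm of $B^Tw$.

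Let $N\ge7$ be odd and $\nu:=3\sqrt{\ln N}$. Fix an orthogonal matrix $W$ of order $N$ with entries at most $\sqrt{2/N}$ in magnitude, such as the discrete cosine transform. Replace $B(U)$ by
$$B:=\frac15\begin{pmatrix}1/K&0\\-2\sqrt N\,We_1&\alpha\sqrt N\,W(I-U)\end{pmatrix},$$
where $\alpha:=1/\nu$ in the entrywise case and $\alpha:=1/N$ in the standard case.

Let $v$ be as in the proof of Lemma 4.1. A coordinate of a uniform unit vector exceeds $\nu/\sqrt N$ in magnitude with probability at most $2\exp(-\nu^2/2)=2N^{-9/2}$. Hence, with probability at least $4/5-2(N^2+N)N^{-9/2}>3/4$, we have $|v_1|\ge1/K$, and all entries of $v$ and $WU$ are at most $\nu/\sqrt N$ in magnitude. On this event, $\|B\|\le(2\sqrt2+2)/5<1$.

If $\det U=1$, then $w:=(1,\ Wv/(2K\sqrt Nv_1))$ has $B^Tw=0$ and $\|w\|_1\le3/2$. If $\det U=-1$, then $z:=5K(1,\ v/(\alpha v_1))$ has $Bz=e_1$, and in both cases of norms
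$$\|z\|\le L:=5K(1+K\nu\sqrt N)=O(N^{3/2}\sqrt{\ln N}).$$

Build (4.2) with this $B$ and the parameters (4.3), and divide all its data by $6$. On the event above, the result has $\|d\|\le1$, and rules $3_p$ and $3_d$ cannot hold for it. Rules $1$ and $1'$ for it are the same rules for the undivided problem, with tolerances six times as large.

Choose $N$ as large as possible subject to $2N+4\le n$ and $L\le\Lambda/(72\cdot64)$. If no $N\ge7$ qualifies, the claim is trivial for small $\gamma''$. By Lemma 4.3, the algorithm yields $\det U$ with probability greater than $\frac23\cdot\frac34=\frac12$. By Lemma 4.2, it needs $N$ products. $\Box$

For the upper bound we use Theorem 1.1 of Karmarkar, O'Carroll, and Sidford [10]. It states that, for a zero-sum matrix game with payoffs in $[-1,1]$, strategies with duality gap at most $\delta$ can be found deterministically with $O(\delta^{-2/3})$ products, up to factors polylogarithmic in the dimensions and $1/\delta$.

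**Theorem 5.2** *In the entrywise case, with $\|d\|\le1$ and $\epsilon_o>0$, rules $\{1,3_p,3_d\}$ can be met deterministically with $O(\Lambda^{2/3})$ products, up to factors polylogarithmic in $m$, $n$, $\Lambda$ and $1/\epsilon_o$.*

**Proof.** For $x\ge0$ and any $y$, take $s:=(c-A^Ty)_+$. Put $h:=c^Tx-b^Ty$ and $r:=r_p/\epsilon_p+r_d/\epsilon_d$. Then $h$ is linear and $r$ is convex in $(x,y)$.

For $0<R\le8\sigma$, consider the game with payoff $c^Tx+b^Ty-y^TAx$ on
$$\{x\ge0:\|x\|_1\le R/\epsilon_d\}\times\{y:\|y\|_1\le R/\epsilon_p\}.$$
This is a matrix game on the $n+1$ and $2m$ vertices of the two sets. Its payoffs are at most $R(R+2)/(\epsilon_p\epsilon_d)\le9R\Lambda$ in magnitude, and a product with its matrix takes one product with $A$ or $A^T$. Its duality gap at $(x,y)$ is $h+Rr$. So with $\delta=1/(72\Lambda)$ we find a point with $h+Rr\le R/8$.

Do this for $R_j:=8\sigma2^{-j}$, $j=0,\dots,J$, where $J$ is the first index with $R_J\le\epsilon_o$. Let $h_j$ and $r_j$ be the values obtained. Unless the first point satisfies $3_p$ or $3_d$, (2.1) gives $h_0\ge-\sigma(1+r_0)$, and so $r_0\le2/7$.

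If $r_J\le1/2$, the last point satisfies rule $1$. Otherwise $r_{j-1}\le1/2<r_j$ for some $j$. Take the convex combination of these two points with weight $1/(2r_j)$ on point $j$. It has $r\le1$ and $h\le-R_j/2+R_j/4<0$, so it satisfies rule $1$. $\Box$

## 6 Concluding Remarks

The quantity $\rho/\epsilon^2$ appears in [21] inside a logarithm, where its exponent has little effect. We have shown that its order cannot be improved there. We have also shown that, for Euclidean norms in high dimension, it is the exact order of the number of products needed to obtain near-optimal solutions or an approximate Farkas certificate. This exceeds the cost of the weaker conclusion, that all optimal solutions are large, by at least a factor of order $1/\epsilon$. A two-sided gap test adds a further $\rho^2/\epsilon$, because it can force the algorithm to decide which of the two problems is infeasible.

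These are worst-case results, proved with dense matrices. The bounds on products do not apply to methods that factor $ADA^T$ for varying diagonal matrices $D$, so they are consistent with the logarithmic bounds of [21]. They do apply to the total number of inner products with $A$ and $A^T$ when such systems are solved by matrix-vector iterations alone.

In the standard case of [21], we have proved a lower bound with exponent $2/3$ in $\Lambda$ but no matching upper bound. We do not determine the correct exponent in that case.
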